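# Bound Consistency for Weighted Sums of All Different Variables: Two Coefficients versus Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conjunction of alldiff$(X)$ and $\sum \alpha_i x_i \le H$ is a special case of the global cardinality constraint with costs (costgcc). When the domains are intervals and the coefficients are all equal, it is known that bound consistency takes time $O(n\log n)$. We ask how many distinct coefficients are needed before this special case becomes as hard as the general constraint. We show that any three suffice: for every fixed set of three integers, a costgcc with $m$ variable-value pairs, nonnegative integer costs and bound $H$ is simulated by a weighted sum of $O((H+1)\,m\log^2 m)$ all different variables, with interval domains and only these coefficients. With unrestricted coefficients, $8m$ variables suffice. For two fixed coefficients and interval domains in $\{1,\dots,d\}$, we achieve bound consistency in expected time $\tilde O((g+1)\,d^{7/4})$, where the slack $g$ is the difference between $H$ and the least attainable sum. Hence, for constant slack and under the $k$-cycle hypothesis, a fixed set of coefficients admits a truly subquadratic algorithm if and only if it has at most two elements.

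**Keywords:** Global constraint, filtering algorithm, alldiff, linear inequality, cardinality constraints with costs, bound consistency

## 1. Introduction

A filtering algorithm is called at every node of a search tree, so it matters which special cases of a global constraint can be filtered faster than the constraint itself. One common restriction is to treat the domains as intervals and to update only their bounds. The constraint is then described by a few numbers per variable, and one may hope for a nearly linear algorithm.

Consider four appointments $x_1\in[1,2]$, $x_2\in[1,4]$, $x_3\in[2,3]$ and $x_4\in[3,4]$, which need different time slots. The first and the third are urgent, and we require $x_1+x_3\le 4$. Taken separately, neither the alldiff nor the inequality removes a value. However, $x_1=2$ forces $x_3=3$, so their conjunction gives $x_1=1$ and $x_2\ge 2$. This inequality has two distinct coefficients, since the variables that do not occur in it have coefficient $0$. An inequality comparing two groups of appointments, such as $x_1+x_3-x_4\le 0$, has three.

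Régin [17, Section 6.2] observed that such a conjunction is a costgcc in which the value $a$ of $x_i$ costs $\alpha_i a$. His algorithm achieves arc consistency with up to $n$ shortest path computations in the value network, which takes cubic time for $n$ variables and $n$ values. Beldiceanu, Carlsson, Petit and Régin [5] later achieved bound consistency in $O(n\log n)$ when all the coefficients are equal. Banković [4] uses alldiff constraints to strengthen the filtering of general linear constraints. To our knowledge, no subquadratic bound consistency algorithm and no hardness result were known for unequal coefficients.

The costs $\alpha_i a$ form a matrix of rank one, and interval domains give a very restricted value graph. It is therefore natural to ask whether Régin's reduction can be reversed, and with how many distinct coefficients. We show that it can, and that three coefficients, for instance $-1$, $0$ and $1$, give a reduction of nearly linear size when the cost bound is small. With two coefficients, the residual distances are those of a planar graph, and this yields a subquadratic algorithm when the slack is small.

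Several of our tools come from other fields. The combinatorial bound on balls in planar graphs follows [9, 13]. Storing balls as unions of few intervals of a common order follows [7, 8, 10]. Our reduction uses Beneš networks [19], and is related in spirit to the construction of expanders from three monotone matchings [11]. The planar model of the two-coefficient constraint and the geometric encoding of a costgcc appear to be new.

Sections 2 and 3 contain the definitions and the material on flows. Section 4 gives the algorithm for two coefficients, and Section 5 the reductions. We end with a discussion of what remains open.

## 2. Constraints

Each variable $x$ has a finite domain $D(x)$. A **solution** of a constraint assigns to each variable a value of its domain and satisfies the constraint. A pair $(x,a)$ is **consistent** if some solution has $x=a$, and the constraint is **consistent** if it has a solution. Achieving **arc consistency** means finding all the consistent pairs. The notation $\tilde O$ hides polylogarithmic factors.

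**Definition 1** [17] *A* **costgcc** *is given by integers $0\le l_a\le u_a$ for each value $a$, an integer $cost(x,a)$ for each $a\in D(x)$, and an integer $H$. In a solution, each value $a$ is taken between $l_a$ and $u_a$ times and the total cost is at most $H$.*

We write $m=\sum_x|D(x)|$. We assume that the costs and $H$ are nonnegative; negative costs can be removed by a shift [17, Section 6.1]. We also replace every cost greater than $H$ by $H+1$.

### *2.1. Weighted sums of all different variables*

**Definition 2** *A* **wsum** *has $n$ variables whose domains are intervals of $\{1,\dots,d\}$, with $n\le d$, an integer coefficient $\alpha_x$ for each variable $x$, and an integer $H$. In a solution, the variables are all different and $\sum_x\alpha_x x\le H$. It is a wsum* **over** *$A$ if all its coefficients belong to the set $A$.*

Let $opt$ be the minimum of $\sum_x\alpha_x x$ over the solutions of the alldiff. The **slack** is $g=H-opt$. Achieving **bound consistency** means finding the least and the greatest consistent value of every variable, or reporting that there is no solution. When $A$ is fixed, the constants in our bounds may depend on $A$.

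**Definition 3** *A wsum $W$* **simulates** *a costgcc $C$ if each pair $(x,a)$ of $C$ is associated with a variable $y$ of $W$ and an endpoint $b$ of $D(y)$, in such a way that $(x,a)$ is consistent with $C$ if and only if $(y,b)$ is consistent with $W$.*

Thus bound consistency for $W$ gives arc consistency for $C$.

## 3. Flows

### *3.1. The exchange graph*

Fix a finite set $A$ and consider a wsum over $A$. For each $\alpha\in A$, take a balanced binary tree whose nodes $(\alpha,I)$ correspond to intervals $I$, with $[1,d]$ at the root and the singletons at the leaves. Put an arc of cost $0$ from each node to each of its children, and an arc of cost $\alpha a$ from the leaf $(\alpha,[a,a])$ to a node representing the value $a$. The domain of $x$ is the disjoint union of $O(\log d)$ intervals of the tree of $\alpha_x$. We call their nodes the **pieces** of $x$.

Join each variable to its pieces, give it one unit of supply, and let each value absorb at most one unit. A minimum cost flow gives a solution $\tau$ of the alldiff with sum $opt$, or shows that the alldiff has no solution. Such a flow can be computed in time $E^{1+o(1)}$ on a network with $E$ arcs and polynomially bounded integer data [6]. Here $E=O(d\log d)$. From now on we assume that $\tau$ exists and that $g\ge0$.

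**Definition 4** *The* **exchange graph** *$G$ consists of the values, the trees, the arcs described in the first paragraph above, and, for each variable $x$, an arc of cost $-\alpha_x\tau(x)$ from the value $\tau(x)$ to each piece of $x$. The graph $G^+$ has one more node $s$, with arcs of cost $0$ from each value unused by $\tau$ to $s$, and from $s$ to each used value.*

We denote the distances in $G$ and $G^+$ by $dist$ and $dist^+$. For $a\in D(x)$, the path from $\tau(x)$ to $a$ through the tree costs $\alpha_x(a-\tau(x))$. So the distances between values in $G^+$ are those of the residual graph of [17] with all its arcs reversed. In particular $G^+$ has no negative cycle, and Corollary 3 of [17] reads as follows.

**Property 1** *Let $b=\tau(x)$. A value $a\in D(x)$ is consistent if and only if $\alpha_x(a-b)+dist^+(a,b)\le g$.*

On a graph with $V$ nodes, $E$ arcs, polynomially bounded integer costs and no negative cycle, Goldberg's algorithm [12] finds in time $\tilde O(E\sqrt V)$ integers $\pi(v)$ such that all the **reduced costs** $\bar c(u,v)=c(u,v)+\pi(u)-\pi(v)$ are nonnegative. We apply it to $G^+$. One run of Dijkstra's algorithm towards each $\tau(x)$ then tests all the values of $x$. Hence:

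**Property 2** *For a wsum over a fixed set $A$, we can compute $\tau$ and $\pi$ in time $\tilde O(d^{3/2})$, and then achieve arc consistency in time $\tilde O(nd)$.*

This quadratic bound is the one against which our results should be compared.

### *3.2. Orientations*

An **orientation problem** is given by a loopless multigraph with $\mu$ edges, a bound $H$, and a demand $b(v)$ at each vertex, where $0\le b(v)\le\deg(v)$ and $\sum_v b(v)=\mu$. Each edge $e$ has a **marked** end and a cost $c(e)\ge 0$, which is paid when $e$ points to that end. A solution is an orientation with in-degrees $b(v)$ and total cost at most $H$.

A costgcc with $n$ variables is turned into such a problem as follows. First replace $u_a$ by the number of domains containing $a$, if that number is smaller. The vertices are the variables, the values and one more vertex $\omega$.

- Each pair $(x,a)$ gives an edge between $x$ and $a$, marked at $a$, of cost $cost(x,a)$.
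- Each value $a$ is joined to $\omega$ by $u_a-l_a$ edges of cost $0$, marked arbitrarily.
- The demands are $b(x)=|D(x)|-1$, $b(a)=u_a$ and $b(\omega)=n-\sum_a l_a$.

If $l_a>u_a$ for some $a$, or if a demand is out of range, the costgcc is inconsistent, and any inconsistent wsum simulates it. We disregard this case.

Exactly one edge leaves each variable, and it points to the value of that variable. If $n_a$ variables take the value $a$, then $u_a-n_a$ of the edges between $a$ and $\omega$ must point to $a$. This is possible exactly when $l_a\le n_a\le u_a$, and the demand of $\omega$ is then met. Thus:

**Property 3** *This orientation problem has $\mu\le 2m$ edges. The pair $(x,a)$ is consistent if and only if its edge points to the marked end in some solution.*

### *3.3. Routing by shifts*

Consider tokens placed on distinct integers, called **tracks**. A **shift by $\delta$** adds $\delta$ to the tracks of some chosen tokens. It is **legal** if the tracks are still distinct afterwards.

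**Lemma 1** *Any permutation of $2\mu$ tokens on the tracks $0,2,\dots,4\mu-2$ can be obtained by $O(\log(2\mu))$ legal shifts. All the tracks used lie in $[0,K]$ and all the shifts have $|\delta|\le K$, where $K=O(\mu)$. The shifts can be found in time $O(\mu\log(2\mu))$.*

**proof:** Let $2^\lambda$ be the least power of two that is at least $2\mu$, and add dummy tokens. The Beneš network writes any permutation of $\{0,\dots,2^\lambda-1\}$ as $2\lambda-1$ rounds, which can be found in time $O(\lambda2^\lambda)$ [19]. Each round exchanges some disjoint pairs $\{k,k+2^j\}$, with the same $j$ for all of them.

Represent position $k$ by track $2k$. To perform a round, shift the lower tokens of the exchanged pairs by $2^{j+1}+1$, which puts them on odd tracks. Then shift the upper tokens by $-2^{j+1}$, onto the vacated tracks. Finally shift the tokens on odd tracks by $-1$. We can take $K=2^{\lambda+1}$. ⊙

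## 4. Bound consistency with two coefficients

In this section $|A|=2$. Let $\overline{dist}(u,v)=dist(u,v)+\pi(u)-\pi(v)$ be the reduced distance in $G$. For a node $u$ of $G$ and an integer $\rho\in[0,g]$, the **ball** $B(u,\rho)$ is the set of values $b$ with $\overline{dist}(u,b)\le\rho$. We shall compute all the balls in a compressed form.

The graph $G$ need not be planar, but its distances come from a planar graph. That graph has quadratic size and is used only in the analysis.

**Proposition 1** *There is a planar digraph $P$ containing the nodes of $G$, such that the least cost of a walk in $P$ from any node $u$ of $G$ to any value $t$ is $dist(u,t)$.*

**proof:** The nodes of $P$ are the values and the pairs $(\alpha,I)$, for $\alpha\in A$ and for every nonempty interval $I\subseteq[1,d]$. Write $I\prec I'$ when $I'$ is obtained from $I$ by adding one element. The arcs are:

1. $(\alpha,I')\to(\alpha,I)$, of cost $0$, whenever $I\prec I'$;
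2. $(\alpha,I)\to(\alpha,I')$, of cost $0$, whenever $I\prec I'$ and some variable $x$ has $\alpha_x=\alpha$, $\tau(x)\in I$ and $I'\subseteq D(x)$;
3. $(\alpha,[a,a])\to a$, of cost $\alpha a$, and $a\to(\alpha,[a,a])$, of cost $-\alpha a$.

Place the value $a$ at $(a,0)$, and $(\alpha,[i,j])$ at $((i+j)/2,\pm(j-i+1))$, using one sign for each coefficient. We obtain two triangular portions of a square grid, on opposite sides of the axis. So $P$ is planar.

Every arc of $G$ can be replaced by a walk of $P$ of the same cost. For a tree arc, use arcs of type 1. For an arc from $\tau(x)$ to a piece of $x$, enter the grid of $\alpha_x$, grow the interval to $D(x)$ by arcs of type 2, and shrink it to the piece.

Conversely, fix a value $t$ and set
$$f(a)=dist(a,t),\qquad f(\alpha,I)=\min_{a\in I}\,(\alpha a+dist(a,t)).$$
On the nodes of $G$, $f$ is the distance to $t$. It suffices to check that $f(u)\le c(u,v)+f(v)$ for every arc $(u,v)$ of $P$. This is immediate for types 1 and 3. For type 2, let $b=\tau(x)$. Every $a\in I'$ belongs to $D(x)$, so
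$$f(\alpha,I)\le \alpha b+dist(b,t)\le\alpha b+\alpha(a-b)+dist(a,t).$$
Taking the minimum over $a\in I'$ gives $f(\alpha,I)\le f(\alpha,I')$. ⊙

**Corollary 1** *Any $k\ge1$ balls divide the values into $O(k^4)$ classes, where two values are in the same class if they belong to the same balls.*

**proof:** By Sauer's lemma [18], a family of more than $\sum_{i\le4}\binom ki$ subsets of a $k$-element set induces all $32$ subsets on some five elements. So it suffices to rule out five balls $B_i=B(u_i,\rho_i)$ such that, for each pair $\{i,j\}$, some value $t_{ij}$ lies in $B_i$ and $B_j$ and in none of the other three.

Suppose that such balls exist. Take least cost walks in $P$ from $u_i$ and from $u_j$ to $t_{ij}$, and regard their union as a curve from $u_i$ to $u_j$. This defines a continuous map of the complete graph $K_5$ into the plane. Under any such map, two edges with no common end have intersecting images (the van Kampen–Flores theorem, see [16]). Hence, for some distinct $i,j,i',j'$, the walk from $u_i$ to $t_{ij}$ and the walk from $u_{i'}$ to $t_{i'j'}$ share a node. Exchange their tails. By Proposition 1, and since the terms in $\pi$ are the same on both sides,
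$$\overline{dist}(u_i,t_{i'j'})+\overline{dist}(u_{i'},t_{ij})\le \overline{dist}(u_i,t_{ij})+\overline{dist}(u_{i'},t_{i'j'})\le\rho_i+\rho_{i'}.$$
So $t_{i'j'}\in B_i$ or $t_{ij}\in B_{i'}$, a contradiction. ⊙

A **random ball** is a ball $B(v,\rho)$, where $v$ is the head of a uniformly chosen arc of $G$ and $\rho$ is uniform in $\{0,\dots,g\}$. Given an order of the values, a **run** of a ball is a maximal set of consecutive values contained in it. The next lemma is a form of the sampling technique of [7, 8, 10].

**Lemma 2** *Draw $k=\lceil d^{1/4}\rceil$ independent random balls, and sort the values lexicographically by their membership vectors. In this order, the expected number of runs of a further random ball is $\tilde O(d^{3/4})$.*

**proof:** For two values, let $\theta$ be the probability that a random ball contains exactly one of them. They agree on the first $i$ drawn balls with probability at most $e^{-\theta i}$. By a union bound, the following holds with probability at least $1-1/d$: for each $1\le i\le k$, every pair that agrees on the first $i$ balls has $\theta\le(4\ln d)/i$. The opposite event contributes at most $1$ to the expectation, so assume that this one holds.

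The expected number of runs is at most $1$ plus the sum of $\theta$ over the consecutive pairs. We group these pairs by the length of the common prefix of their membership vectors.

- At most one pair has a common prefix of length $0$.
- Let $i<k$ be a power of two. A pair whose common prefix has length in $[i,2i)$ and less than $k$ lies across a boundary between two classes of the first $\min(2i,k)$ balls. These classes are contiguous in the order, so by Corollary 1 there are $O(i^4)$ such pairs. They contribute $O(i^3\log d)$.
- At most $d$ pairs have a common prefix of length $k$. They contribute $O((d/k)\log d)$.

The total is $O((k^3+d/k)\log d)$. ⊙

**Theorem 1** *Let $A$ be a fixed set of at most two integers. Bound consistency for a wsum over $A$ with slack $g\ge0$ can be achieved in expected time $\tilde O((g+1)\,d^{7/4})$. The result is always correct, and the consistency of any pair $(x,a)$ can afterwards be tested in time $O(\log d)$.*

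**proof:** Compute $\tau$ and $\pi$ by Property 2. Compute the order of Lemma 2 with $k$ runs of Dijkstra's algorithm. Each ball will be stored as the sorted list of its runs.

*Computing the balls.* Consider the strongly connected components of the arcs of $G$ of reduced cost $0$. The nodes of one component have the same balls, so we store one list for each component and each radius. We treat the radii in increasing order and, for each radius, the components in reverse topological order. The ball of radius $\rho$ of a component $S$ is the union of:

- the values in $S$;
- the balls $B(v,\rho)$, for the arcs $(u,v)$ of reduced cost $0$ that leave $S$;
- the balls $B(v,\rho-\bar c(u,v))$, for the arcs with $u\in S$ and $0<\bar c(u,v)\le\rho$.

All these balls are already known, and their union is obtained by sorting their runs. For each arc $(u,v)$ and each radius $\rho'$, the list of $B(v,\rho')$ is read at most once through that arc. There are $\tilde O((g+1)d)$ such choices of an arc and a radius. By Lemma 2, the expected total time is $\tilde O((g+1)d^{7/4})$.

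*Testing an interval.* Compute the distances to and from $s$ in $G^+$. Let $b=\tau(x)$, and let $v=(\alpha_x,I)$ be a piece of $x$ or a descendant of one. By Property 1, $I$ contains a consistent value of $x$ if and only if $dist^+(v,b)\le g+\alpha_x b$. Moreover,
$$dist^+(v,b)=\min\{dist(v,b),\ dist^+(v,s)+dist^+(s,b)\}.$$
The second term is known. The first is at most $g+\alpha_xb$ if and only if $\overline{dist}(v,b)\le\rho$, where
$$\rho=g-(-\alpha_xb+\pi(b)-\pi(v)).$$
The expression in parentheses is the reduced cost of a path from $b$ to $v$, so $\rho\le g$. The test on the first term fails if $\rho<0$. Otherwise it is a binary search for $b$ in the list of $B(v,\rho)$. Taking a leaf for $v$ tests a single pair.

*Finding the bounds.* Take the leftmost piece of $x$ that contains a consistent value. Descend from it, choosing the left child whenever that child contains a consistent value. This finds the least consistent value with $O(\log d)$ tests. The greatest is found symmetrically. ⊙

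## 5. Simulation of a costgcc

### *5.1. Drawings*

Consider a finite set of points $(t,h(t))$ with distinct integer abscissae. A **rod** is a piece of a line $y=\alpha t+\beta$, with $\alpha$ an integer, restricted to an interval whose endpoints are abscissae of points. Its **clearance** at a point whose abscissa $t$ lies in that interval is $\alpha t+\beta-h(t)$. Rods will be variables, slopes will be coefficients, and clearances will be reduced costs.

**Definition 5** *A* **drawing** *of an orientation problem consists of points and rods with integer data, arranged as follows.*

1. *Each vertex $v$ has one point, called a* **port**, *for each incident edge. It also has $\deg(v)-b(v)$ identical rods. The points in their interval are exactly the ports of $v$, and the clearance at each of them is $0$.*
2. *Each edge $e$ has a* **wire**: *a sequence of distinct points $P_0,\dots,P_\ell$ from the port of its unmarked end to the port of its marked end. For each $i$, a rod has its endpoints at the abscissae of $P_{i-1}$ and $P_i$. Its clearance is $0$ at both points, except that for one index $i$ the clearance at $P_i$ is $c(e)$.*
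3. *The wires partition the points. A rod of a wire has clearance greater than $H$ at every point strictly inside its interval.*

*The* **width** *of the drawing is the number of integers from the least abscissa to the greatest.*

**Proposition 2** *Suppose that the orientation problem of a costgcc $C$ has a drawing of width $N$. Then $C$ is simulated by a wsum with $N$ variables and $N$ values, whose coefficients are slopes of rods. If $C$ is consistent, the slack of this wsum is $H$ minus the least cost of a solution of $C$.*

**proof:** Translate the drawing so that the abscissae run from $1$ to $N$. Each rod gives a variable whose domain is its interval and whose coefficient is its slope. Each integer that is not an abscissa gives a variable fixed to that integer, with any of the slopes as its coefficient.

If the wires have $L$ rods in total, there are $L+\mu$ points. There are also $L+\sum_v(\deg(v)-b(v))=L+\mu$ rods. So there are $N$ variables, and a solution of the alldiff is a bijection that sends each rod to a point in its interval. For every such bijection,
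$$\sum_{\text{rods}}\alpha_x x=(\text{total clearance})+\sum_{\text{points}}h(t)-\sum_{\text{rods}}\beta .$$
The last two sums are constant, as is the contribution of the fixed variables. We choose the bound of the wsum so that it states that the total clearance is at most $H$.

All clearances are nonnegative. Hence, in a solution, the $i$th rod of a wire takes $P_{i-1}$ or $P_i$; we call it *backward* or *forward* accordingly. A forward rod cannot be followed by a backward one, since they would take the same point. A backward rod cannot be followed by a forward one, since no other rod can take the point between them. So each wire is either entirely forward or entirely backward. In the first case it takes its marked port and has total clearance $c(e)$. In the second it takes its unmarked port and has total clearance $0$.

Orient each edge towards the port taken by its wire. The rods of a vertex $v$ take $\deg(v)-b(v)$ of its ports, so the wires take exactly $b(v)$. We obtain a solution of the orientation problem whose cost is the total clearance. Conversely, any solution of the orientation problem determines the wires, and the rods of each vertex take its remaining ports.

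By Property 3, $(x,a)$ is therefore consistent if and only if the last rod of its wire can take the marked port. That port is an endpoint of the domain of the rod. ⊙

### *5.2. Unrestricted coefficients*

**Theorem 2** *Every costgcc with nonnegative costs is simulated by a wsum with at most $8m$ variables, as many values, and coefficients of magnitude $O(m^2(m+H))$. It can be built with $O(m)$ arithmetic operations.*

**proof:** Let $N=4\mu\le8m$. Put the ports at the abscissae $1,\dots,2\mu$, those of each vertex being consecutive. Divide the remaining abscissae into pairs $w_e,w_e+1$. The wire of $e$ visits its unmarked port, then $w_e$, then $w_e+1$, then its marked port.

Let $F(1)=F(2)=0$. Let $F(t+1)-2F(t)+F(t-1)$ be $0$ if $t-1$, $t$ and $t+1$ are ports of the same vertex, and $1$ otherwise. Put $\Lambda=N(N+H+1)$. A port $t$ has height $\Lambda F(t)$. Any other abscissa $w$ is adjacent in its wire to exactly one port $t$. Let $h(w)$ be the least integer that is at least $\Lambda F(w)$ and congruent to $h(t)$ modulo $w-t$. Thus $0\le h-\Lambda F<N$ everywhere.

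The ports of a vertex lie on a line of integer slope, which carries the rods of that vertex. The middle rod of $e$ joins $(w_e,h(w_e))$ to $(w_e+1,h(w_e+1)+c(e))$. Its slope is an integer, and no point lies strictly inside its interval.

Each other rod joins $(t,h(t))$ to $(w,h(w))$, where $t$ is a port and $w$ is not. Its slope is an integer by the choice of $h(w)$. Suppose that $w-t\ge2$. The sequence $F$ is convex, and strictly convex at $w-1$. So its chord from $t$ to $w$ passes strictly above $F$ at every intermediate integer, by a multiple of $1/(w-t)$. The clearance at these points is therefore at least $\Lambda/N-N>H$.

All the slopes have magnitude $O(\Lambda N)$, and Proposition 2 applies. ⊙

### *5.3. Three coefficients*

With only three slopes, a rod cannot be aimed at an arbitrary point. Instead, the wires will climb together between the two sides of a parabola. The third slope provides detours, and each detour performs one shift of Lemma 1.

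**Theorem 3** *Let $A$ be a fixed set of three distinct integers. Every costgcc with nonnegative costs, bound $H\ge 0$ and $m\ge2$ is simulated by a wsum over $A$ with $N=O((H+1)\,m\log^2m)$ variables and $N$ values. It can be built in time $\tilde O((H+1)m)$.*

**proof:** When $N$ all different variables take $N$ values, adding a constant to all the coefficients changes the sum by a constant. So we may assume that $A=\{-p,0,q\}$ with $p,q\ge1$. Let $r=p+q$. We shall draw the orientation problem with its costs and its bound multiplied by $q$, which does not change its solutions.

*Step 1: the shifts.* Give one token to each end of each edge. Place the tokens on the tracks $0,2,\dots,4\mu-2$, those of each vertex being consecutive. Number the edges from $0$. By Lemma 1, legal shifts bring the unmarked token of edge $i$ to track $4i$ and its marked token to track $4i+2$. Append a last shift by $2$ of all the unmarked tokens. This one is not legal: it makes the two tokens of each edge meet. There are $T=O(\log m)$ shifts in all, with tracks in $[0,K]$ and amounts of magnitude at most $K=O(m)$.

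*Step 2: zones.* Let $Z=2Tr$, $R=4ZK$ and $M=2(1+r)R+1$. For an integer $z$, the **zone** $z$ has the following point on track $k$:
$$P(z,k)=\begin{cases}(Mz-k,\ Mz^2-2zk)&\text{if } z\le0,\\ (Mz+k,\ Mz^2+2zk)&\text{if } z>0.\end{cases}$$
For a slope $\sigma$, write $\varphi_\sigma(t,y)=y-\sigma t$. If $z\le0<z'$ and $z+z'=\sigma$, substitution gives
$$\varphi_\sigma(P(z,k))=\varphi_\sigma(P(z',k))=-Mzz'+(z'-z)k. \tag{1}$$
So the points of these two zones on the same track are joined by a segment of slope $\sigma$.

*Step 3: the wires.* The **main road** visits the zones
$$0,\ \ q,\ \ -r,\ \ r+q,\ \ -2r,\ \ 2r+q,\ \ \dots,\ \ -2Tr .$$
Consecutive zones sum alternately to $q$ and $-p$. For the $i$th shift, of amount $\delta$, let $j=2i-1$. Its **detour** visits the zones
$$-jr,\ \ jr,\ \ -jr-p,\ \ (j+1)r,\ \ -(j+1)r ,$$
whose consecutive sums are $0$, $-p$, $q$ and $0$. Its first and last zones are on the main road. Since $0<p,q<r$ and $j$ is odd, its three inner zones are on neither the main road nor another detour.

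Translate the whole zone $(j+1)r$ by the vector $2(j+1)r\delta\,(1/q,\,1)$. This preserves $\varphi_q$, so the segments that enter this zone keep their slope $q$. Its point on track $k$ is now at the height of $P(-(j+1)r,\,k+\delta)$, and we join these two points horizontally. Thus the detour adds $\delta$ to the track, whereas the main road preserves it.

Each token starts in zone $0$, at the point on its initial track, which is its port. It follows the main road, except that it takes the $i$th detour if the $i$th shift moves it. Keep only the points and segments used by tokens. All the shifts but the last are legal, so the paths of the tokens have no point in common, except that the two tokens of an edge end at the same point. Their two paths form the wire of that edge, and the segments are its rods. The ports have height $0$, and those of a vertex are consecutive, so the rods of the vertices can be taken horizontal.

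*Step 4: clearances.* Every zone in use has $|z|\le Z$. Translations included, each point of zone $z$ differs from $(Mz,Mz^2)$ by at most $R$ in each coordinate. Hence the zones appear from left to right in increasing order, and any two abscissae differ by at least $1$. Also, for $\sigma\in A$, the value of $\varphi_\sigma$ on zone $z$ is within $(1+r)R$ of $Mz(z-\sigma)$.

A rod of a wire joins two zones $z\le0<z'$ and has slope $\sigma=z+z'$. Its clearance at a point is the value of $\varphi_\sigma$ on the rod minus its value at the point. Consider a point strictly inside its interval.

- Suppose that the point is in zone $z$ or $z'$. Then its track is smaller than that of the end of the rod in the same zone. By (1), whose differences within a zone are unaffected by translation, the clearance is at least $z'-z\ge1$.
- Otherwise the point is in a zone $z''$ with $z<z''<z'$. We have
$$z(z-\sigma)-z''(z''-\sigma)=(z''-z)(z'-z'')\ge1,$$
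so the clearance is at least $M-2(1+r)R=1$.

*Step 5: costs.* Multiply both coordinates by $\Lambda=2qr(H+1)$. The slopes are unchanged and all the coordinates become integers. The gaps between abscissae, and the clearances of Step 4, are now at least $\Lambda$.

In the last detour, the unmarked token of an edge $e$ reaches a point $Q$ by a rod of slope $q$, and continues horizontally to a point $Q'$. Move $Q$ by $(c(e),\,q\,c(e))$, extend the first rod along its own line, and raise and extend the horizontal rod so that it still ends at $Q$. Its clearance at $Q'$ becomes $q\,c(e)$, as Definition 5 requires.

Since $c(e)\le H+1<\Lambda$, these moves preserve the order of the abscissae. No rod is lowered. For $\sigma\in A$, the value of $\varphi_\sigma$ at a moved point increases by $(q-\sigma)c(e)\le r(H+1)$. So the clearances of Step 4 remain at least $\Lambda-r(H+1)>qH$.

We have a drawing with slopes in $A$. Its width is $O(\Lambda MZ)=O((H+1)KT^2)=O((H+1)\,m\log^2m)$, and Proposition 2 applies. ⊙

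### *5.4. Consequences for filtering*

The **$k$-cycle hypothesis** [3, 15] states that for every $\varepsilon>0$ there is a $k$ such that no algorithm, even a randomized one, detects a cycle of length $k$ in a digraph with $m$ arcs in time $O(m^{2-\varepsilon})$. The following implication does not assume it.

**Corollary 2** *Let $A$ contain three distinct integers. There is a constant $g_A$, equal to $1$ for $A=\{-1,0,1\}$, with the following property. Suppose that, for some $0<\varepsilon<1$, bound consistency can be achieved in time $O(d^{2-\varepsilon})$ for wsums over $A$ with $n=d$ and slack $g_A$. Then:*

*(i) any $m$ reachability queries in an acyclic digraph with $m$ arcs can be answered in total time $\tilde O(m^{2-\varepsilon})$;*

*(ii) for every fixed $k$, a directed cycle of length $k$ can be detected in randomized time $\tilde O(m^{2-\varepsilon})$.*

**proof:** (i) Discard the isolated nodes and the repeated queries. A query "does $u$ reach $v$?" is trivial if $u=v$ or if $(v,u)$ is an arc, so assume that neither holds. For each node $v$, take a variable $x_v$ whose domain contains $v$ and the successors of $v$, at cost $0$. For each query, add $u$ to $D(x_v)$ at cost $1$. Require every value to be taken exactly once, and let $H=1$.

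A solution is a permutation of the nodes that uses at most one pair of cost $1$. If it has $x_v=u$, its cycle through $v$ gives a path from $u$ to $v$. Conversely, such a path is completed to a solution by fixing all the other nodes. So $(x_v,u)$ is consistent if and only if $u$ reaches $v$.

The identity has cost $0$. Theorem 3 and Proposition 2 therefore give a wsum with $O(m\log^2m)$ variables and slack $g_A=q$, whose bounds answer all the queries.

(ii) We use color-coding [2]. Color the nodes at random with $0,\dots,k-1$, and keep only the arcs from color $i$ to color $i+1$ modulo $k$. A given cycle of length $k$ survives with probability at least $k^{-k}$. Split each node of color $0$ into a source and a sink. The resulting graph is acyclic, and some source reaches its own sink if and only if a cycle of length $k$ has survived. Apply (i), and repeat $O(k^k)$ times. ⊙

Together with Theorem 1 and Property 2, this gives the classification.

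**Corollary 3** *Assume the $k$-cycle hypothesis, and let $A$ be a fixed finite set of integers. The following two properties are equivalent:*

- *there is an $\varepsilon>0$ such that, for every constant slack, bound consistency for wsums over $A$ can be achieved in expected time $O(d^{2-\varepsilon})$;*
- *$|A|\le2$.*

*For $|A|\ge3$, the exponent of the $\tilde O(d^2)$ bound given by Property 2 is optimal.*

## 6. Discussion

### *6.1. Consistency and filtering*

For every fixed $A$, the flow of Section 3.1 decides consistency in time $d^{1+o(1)}$. The quadratic barrier for three coefficients therefore concerns filtering only. Even so, the consistency test is a general matching problem. Theorem 3, applied with zero costs and $H=0$, reduces perfect matching in any bipartite graph with $m$ edges to the consistency of a wsum over $\{-1,0,1\}$ with $O(m\log^2m)$ variables.

### *6.2. The hypothesis*

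Quadratic lower bounds for weighted cycle problems in sparse graphs have been derived from the minimum weight clique hypothesis [14]. That hypothesis was recently refuted [1], and we make no use of it. Theorems 1, 2 and 3 are unconditional, and Corollary 2 involves only unweighted graphs.

### *6.3. Two coefficients and a large slack*

Theorem 1 is truly subquadratic when $g\le d^{1/4-\varepsilon}$, that is, when the bound $H$ is close to the optimum. We do not know whether two coefficients admit a subquadratic algorithm for every slack, or a nearly linear one for constant slack. Algorithms for planar graphs cannot be applied directly, because the graph of Proposition 1 has $\Theta(d^2)$ nodes. Our bounds are asymptotic, and we make no claim about performance in a solver.

## 7. Conclusion

The weighted sum of all different variables was introduced in [17] as a special case of the costgcc. We have shown that, even on interval domains, it simulates the general constraint with a linear number of variables. When the cost bound is small, any three distinct coefficients suffice for a simulation of nearly linear size. Two coefficients, which cover a sum over a subset of the variables of an alldiff, lead to planar distances and to a subquadratic algorithm for small slack. Under the $k$-cycle hypothesis and for constant slack, the boundary of subquadratic bound consistency thus lies between two coefficients and three.
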